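# Continuous systems of distributions fitting L-moments with at most m modes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a $k$-parameter family of distributions with at most $m$ modes can reproduce every vector of $k$ L-moments that such distributions possess, with a fitted distribution that depends continuously on the vector. For $k\ge3$, and for distributions with a finite mean and a positive $C^1$ density on the line, we prove that such a family exists if and only if $m=1$ or $k\le 2m+1$. In the second case the bound on the modes excludes no vector. Unimodality is therefore the only binding restriction of this kind that can be imposed continuously.

For $m=1$ we solve the interpolation problem with unknown mode. We give a finite algebraic test of solvability, show that the possible quantile levels of the mode and heights of the peak vary independently, and construct an explicit real-analytic family. For $m\ge2$ and $k\ge2m+2$ the obstruction is a winding number. The same classification holds for the algebraic moments of $C^1$ densities on the line with a finite $k$th moment.

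## 1 Introduction

A model for financial or hydrological data is often chosen to reproduce a few descriptive measures, following the idea behind the curves of Pearson (1895). Three things are wanted of such a model. It should respect what is known about the shape of the density, it should reach all values of the measures compatible with that shape, and a small change in the measures should change the fit only slightly. We determine when these demands are compatible, the shape restriction being a bound on the number of modes.

Our starting point is the paper [S], which interpolates the L-moments of Hosking (1990) by applying entropy methods to the derivatives of the quantile function. It treats unimodal distributions when the quantile level of the mode is known. For an unknown mode, its Section 6.2 postulates two functions of the L-moments, giving a feasible mode and a feasible peak height, and leaves their selection open. The difficulty is that unimodal quantile functions do not form a convex set (see, for example, Zobel and Munk (2026)).

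Without shape restrictions, the range of the L-moments reduces to a classical moment space (Mallows (1973), Hosking (1990)), and entropy solutions are studied in Hosking (2007). The ranges of particular families have also been charted (see, for example, Karvanen and Nuutinen (2008)). For algebraic moments, solvability under unimodality goes back to Johnson and Rogers (1951), and the skewness–kurtosis region is studied by Klaassen and van Es (2023). Bimodal quantile families calibrated by L-moments are proposed by Sharma and Rawat (2026). We know of no earlier description of the unimodal L-moment range for general $k$, and of no earlier obstruction to continuous fitting with several modes.

Section 3 describes the unimodal range (Theorem 1), and Section 4 builds a family that covers it (Theorem 2). These results settle the question left open in [S]. Section 5 proves the classification (Theorem 3), and Section 6 proves it for algebraic moments (Theorem 4).

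## 2 The Inverse Problem

Let $\Psi$ be the set of integrable $Q\in C^2(0,1)$ with $Q'>0$, $Q(0+)=-\infty$ and $Q(1-)=+\infty$. These are the quantile functions of positive $C^1$ densities on $\mathbb R$ with a finite mean.

The density at $Q(t)$ is $1/Q'(t)$. Accordingly, we say that $Q\in\Psi$ has *at most $m$ modes*, and write $Q\in\Psi_m$, if $TQ''\ge0$ for some monic polynomial $T$ of degree $2m-1$ with all its zeros in $(0,1)$. Repeated zeros are allowed. When $m=1$ and $T=t-u$, we call $u$ a *mode* of $Q$. The class $\Psi_U$ of [S] consists of those $Q\in\Psi_1$ for which $Q''$ vanishes only at $u$.

Fix $k\ge3$ and put $n=k-2$. With $P_r$ the shifted Legendre polynomials, the L-moments are
$$L_r(Q)=\int_0^1Q(t)P_{r-1}(t)\,dt .$$
We write $\mathcal R(\mathcal A)$ for the range of $(L_1,\dots,L_k)$ over a class $\mathcal A$.

**Definition 1.** A *continuous system* for $\mathcal A$ is a map $l\mapsto Q_l\in\mathcal A$, defined on all of $\mathcal R(\mathcal A)$ and continuous for convergence in distribution, such that $L_r(Q_l)=l_r$ for $r=1,\dots,k$.

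### 2.1 General Methodology

As in [S], we transfer the constraints to $Q''$. Let $\Pi_d$ denote the real polynomials of degree at most $d$. Let $\Pi_d^+$ denote its nonzero members that are nonnegative on $[0,1]$; this set is empty if $d<0$. Put
$$w(t)=t^2(1-t)^2,\qquad A(t)=\frac{3-2t}{(1-t)^2},\qquad B(t)=\frac{1+2t}{t^2}.$$
For $u\in(0,1)$, let $G_u=-A$ on $[0,u)$ and $G_u=B$ on $[u,1]$. This function is bounded, and $|G_u|\ge3$.

To a vector $l$ we attach the linear functional $c$ on $\Pi_{n-1}$ defined by
$$c(P_r'')=(r-1)r(r+1)(r+2)\,l_{r+1},\qquad r=2,\dots,k-1 .$$
In particular $c(1)=2l_3$ and, if $k\ge4$, $c(2t-1)=2l_4$. A function or signed measure $\sigma$ *represents* $c$ if $\int f\sigma=c(f)$ for all $f\in\Pi_{n-1}$.

**Lemma 1.** *Let $Q\in C^2(0,1)$, and suppose that $\sigma=wQ''$ is integrable, as it is for every $Q\in\Psi_m$. Then $Q$ is integrable, and $L_r(Q)=l_r$ for $3\le r\le k$ if and only if $\sigma$ represents $c$. Moreover, for every $u\in(0,1)$,*
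$$6L_2(Q)=Q'(u)+\int_0^1G_u\,\sigma .\tag{1}$$

*Proof.* We use Taylor's formula
$$Q(t)=Q(u)+Q'(u)(t-u)+\int_u^t(t-a)Q''(a)\,da .$$
The $L^1$ norm of the last term is at most $\frac12\int_0^ua^2|Q''|+\frac12\int_u^1(1-a)^2|Q''|$. So $Q$ is integrable and Fubini's theorem applies. If $Q\in\Psi_m$, then $Q''$ has constant sign near each endpoint, and the same computation shows conversely that $\sigma$ is integrable.

Integrating the formula against $(wf)''$ gives $\int Q\,(wf)''=\int f\sigma$ for every polynomial $f$. The classical identity $(wP_r'')''=(r-1)r(r+1)(r+2)P_r$ then gives the equivalence. Integrating against $6(2t-1)$ gives (1), because
$$6\int_a^1(t-a)(2t-1)\,dt=w(a)B(a),\qquad 6\int_0^a(a-t)(2t-1)\,dt=-w(a)A(a).\qquad\square$$

The proof also shows that $Q$ depends continuously in $L^1$ on $L_1(Q)$, $L_2(Q)$ and $\sigma\in L^1$.

The next lemma is the usual entropy duality (see Borwein and Lewis (1991)) with a prescribed pattern of signs.

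**Lemma 2.** *Let $J$ be a compact interval and $b$ a positive integrable function on it, or let $J=\mathbb R$ and $b=e^{-\cosh}$. Let $T$ be monic of degree $s\ge0$, with simple zeros interior to $J$. Let $e$ be a linear functional on $\Pi_N$ such that $e(Tf)>0$ for every nonzero $f\in\Pi_{N-s}$ that is nonnegative on $J$. Then there is a unique $r\in\Pi_N$ with*
$$e(f)=\int_J f\,T\exp(Tr)\,b\qquad(f\in\Pi_N).$$
*It depends analytically on $e$ and on the zeros of $T$.*

*Proof.* The equations say that $r$ is a critical point of $D(r)=\int_J\exp(Tr)b-e(r)$. This function is analytic, and its Hessian is positive definite.

Let $r\ne0$. If $Tr>0$ somewhere on $J$, then $D(\lambda r)$ grows at least exponentially as $\lambda\to+\infty$. Otherwise $r$ vanishes at each zero of $T$, so $r=-Tf$ with $f\ge0$, and $D(\lambda r)\ge\lambda e(Tf)\to+\infty$. A finite convex function that tends to $+\infty$ along every ray attains its minimum. The implicit function theorem gives the last assertion. $\square$

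## 3 Unimodal Interpolation with Unknown Mode

Define
$$I=\{u\in(0,1):\ c((t-u)f)>0\ \text{ for all } f\in\Pi_{n-2}^+\}.$$
Put $(\rho_1,\rho_2)=(1,\,t(1-t))$ if $n$ is even, and $(\rho_1,\rho_2)=(t,\,1-t)$ if $n$ is odd. Consider the Hankel matrices
$$H_j(u)=\big[c\big((t-u)\rho_j\,t^{a+a'}\big)\big]_{0\le a,a'<(n-\deg\rho_j)/2},\qquad j=1,2 .$$
An empty matrix counts as positive definite, with determinant 1.

By the Markov–Lukács theorem, each $f\in\Pi^+_{n-2}$ is a sum $\rho_1f_1^2+\rho_2f_2^2$ with both terms in $\Pi_{n-2}$. Hence $I$ is the set of $u\in(0,1)$ at which both matrices are positive definite. They are affine in $u$, so $I$ is an open interval, possibly empty.

The interval $I$ takes no account of $l_2$. By (1), a unimodal solution must have $6l_2>\int G_u\sigma$, and the least possible value of this integral appears to depend on $u$. We shall see that it does not.

### 3.1 Existence of solutions

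The following is a signed version of the principal representations of Markov and Krein (see Karlin and Studden (1966)). The *index* of a finite subset of $[0,1]$ counts interior points twice and endpoints once.

**Definition 2.** A finitely supported signed measure $\nu$ on $[0,1]$ is *principal at $u$* if it represents $c$, its support has index at most $n$, and $(z-u)\,\nu(\{z\})>0$ at each of its atoms $z$.

**Definition 3.** A *growth function* is a positive, integrable, real-analytic function $b$ on $(0,1)$ such that $\int b/t=\int b/(1-t)=\infty$. An example is $b\equiv1$.

Fix a growth function and a point $u\in I$. Apply Lemma 2 with $T=t-u$ and $e=\exp(-\kappa)c$. For each $\kappa\in\mathbb R$ it gives a unique $p_\kappa\in\Pi_n$ with $p_\kappa(u)=\kappa$ such that
$$\sigma_\kappa=(t-u)\,e^{p_\kappa}\,b$$
represents $c$. Put $C(\kappa)=\int G_u\sigma_\kappa$, and note that $C(\kappa)\ge3\int|\sigma_\kappa|$.

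**Lemma 3.** *We have $C'>0$ and $C(+\infty)=\infty$. There is a measure $\nu$, principal at $u$, such that $C(-\infty)=\int G_u\,d\nu$.*

*Proof.* The polynomial $\dot p=\partial_\kappa p_\kappa\in\Pi_n$ satisfies $\dot p(u)=1$, and $\dot\sigma=\dot p\,\sigma_\kappa$ annihilates $\Pi_{n-1}$. Suppose that $a=-C'(\kappa)\ge0$, and define $S$ by
$$wS''=\dot\sigma,\qquad S'(u)=a,\qquad \textstyle\int_0^1 S=0 .$$
By Lemma 1, $L_1(S)=\dots=L_k(S)=0$. So the nonzero function $S$ is orthogonal to $\Pi_{k-1}$ and changes sign at least $k$ times. Hence $S'$ changes sign at least $n+1$ times.

On the other hand, $u$ and the zeros of $\dot p$ cut $(0,1)$ into at most $n+2$ intervals, on each of which $S'$ is strictly monotone. On the two intervals adjacent to $u$ we have $S'>a\ge0$, except at $u$ itself. So $S'$ changes sign at most $n$ times. This contradiction proves that $C'>0$.

Now let $|\kappa_j|\to\infty$ with $C(\kappa_j)$ bounded. Boundedness is automatic if $\kappa_j\to-\infty$. Along a subsequence, $\sigma_{\kappa_j}$ converges weakly to a signed measure $\nu$ representing $c$, and $p_{\kappa_j}/\|p_{\kappa_j}\|_\infty$ converges to a nonzero $\omega\in\Pi_n$.

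Since $\|p_{\kappa_j}\|_\infty\to\infty$ while $\int|\sigma_{\kappa_j}|$ stays bounded, $\omega\le0$ on $[0,1]$. The mass of $|\sigma_{\kappa_j}|$ tends to zero on every closed set where $\omega<0$. Thus $\nu$ is carried by the zeros of $\omega$, a set of index at most $n$.

If $\omega(u)=0$, then $\omega=-(t-u)^2f$ with $f\in\Pi^+_{n-2}$. This gives $c((t-u)f)=\int(t-u)f\,d\nu=0$, contrary to $u\in I$. Hence $\omega(u)<0$. In particular $\kappa_j\to+\infty$ is impossible, so $C(+\infty)=\infty$. Also, no mass accumulates near $u$, the only discontinuity of $G_u$. Therefore $\nu$ is principal at $u$ and $C(\kappa_j)\to\int G_u\,d\nu$. $\square$

### 3.2 Solvability Conditions

**Lemma 4.** *Let $\nu$ be principal at $u\in I$. Let $u_-$ be its largest atom of negative mass, or $0$ if there is none. Let $u_+$ be its smallest atom of positive mass, or $1$ if there is none.*

*(a) $I=(u_-,u_+)$.*

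*(b) Let $v\in I$, and let $\sigma$ be a finite signed measure representing $c$, with $(t-v)\sigma\ge0$ and no atom at $v$. Then*
$$\int G_v\,d\sigma\ \ge\ C_*:=\int A\,d\nu^-+\int B\,d\nu^+,$$
*with equality if and only if $\sigma=\nu$.*

*Proof.* (a) For $v\in(u_-,u_+)$, the positive measures $(t-v)\nu$ and $(t-u)\nu$ have the same atoms. So $v\in I$.

If $0<v\le u_-$, then $u_-$ is an interior atom, and the other atoms have index at most $n-2$. Take $f\in\Pi_{n-2}^+$ vanishing at those other atoms. Then
$$c((t-v)f)=\nu(\{u_-\})\,(u_--v)\,f(u_-)\le0,$$
so $v\notin I$. The case $v\ge u_+$ is symmetric.

(b) We use Hermite interpolation, as in the proof of the Chebyshev–Markov–Stieltjes inequalities. Require a polynomial $h$ to have a double zero at $0$ and at each interior negative atom, the zero at $0$ being triple if $0$ is an atom. Impose the corresponding conditions on $1-h$ at $1$ and at the positive atoms. If these are $N_0$ and $N_1$ conditions respectively, there is a solution of degree at most $N_0+N_1-1\le n+3$.

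By Rolle's theorem, the nonzero polynomial $h'$ has at least $N_0-1$ zeros in $[0,u_-]$ and at least $N_1-1$ in $[u_+,1]$, counted with multiplicity. Its degree allows no more. Thus $h$ has exactly the prescribed zeros and multiplicities in $[0,u_-]$, the same is true of $1-h$ in $[u_+,1]$, and $h$ increases strictly from $0$ to $1$ in between.

Write $h=t^2(3-2t)+wr$ with $r\in\Pi_{n-1}$. It follows that
$$A+r=\frac hw\ge0\ \text{ on }[0,u_+),\qquad B-r=\frac{1-h}{w}\ge0\ \text{ on }(u_-,1],$$
with equality exactly at the negative and the positive atoms respectively. Hence
$$\int G_v\,d\sigma-c(r)=\int_{[0,v)}(A+r)\,d|\sigma|+\int_{(v,1]}(B-r)\,d|\sigma|\ \ge0 .$$
Taking $\sigma=\nu$ gives $c(r)=C_*$. Equality forces $\sigma$ to be carried by the atoms of $\nu$. There are at most $n$ of these, so $c$ determines the masses, and $\sigma=\nu$. $\square$

**Theorem 1.** *Let $k\ge3$ and $l\in\mathbb R^k$.*

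1. *If $I\neq\emptyset$, there is exactly one principal measure $\nu$ at each $u\in I$, and it does not depend on $u$. Put*
$$M=6l_2-\int A\,d\nu^--\int B\,d\nu^+ .$$
2. *$l\in\mathcal R(\Psi_1)$ if and only if $I\ne\emptyset$ and $M>0$.*
3. *In that case, the pairs $(u,Q'(u))$, where $Q\in\Psi_1$ has L-moments $l$ and mode $u$, form exactly the rectangle $I\times(0,M)$.*

*The same statements hold with $\Psi_U$ in place of $\Psi_1$.*

*Proof.* Lemma 3 gives a principal measure $\nu$, and by Lemma 4(a) it is principal at every point of $I$. If $\nu'$ is also principal at $v\in I$, apply Lemma 4(b) to each of the two measures in turn. This gives $\int G_v\,d\nu'=\int G_v\,d\nu$, and then $\nu'=\nu$.

Let $Q\in\Psi_1$ have L-moments $l$ and mode $u$. Since $Q$ is unbounded, the continuous nonnegative function $(t-u)wQ''$ is not identically zero. Lemma 1 therefore gives $u\in I$. By (1) and Lemma 4(b), $0<Q'(u)<M$.

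Conversely, let $u\in I$ and $0<\alpha<M$. By Lemma 3 there is a $\kappa$ with $C(\kappa)=6l_2-\alpha$. Define $Q$ by $wQ''=\sigma_\kappa$, $Q'(u)=\alpha$ and $\int Q=l_1$. Then $Q'\ge\alpha$, and the conditions on $b$ make $Q$ unbounded at both ends. So $Q\in\Psi_U$, and its L-moments are $l$ by Lemma 1. $\square$

**Remark 1.** The constraint qualification in Section 6.2 of [S] thus holds exactly when the selected pair $(u,\alpha)$ lies in $I\times(0,M)$. The constant $M$, which [S] defines separately for each mode, is the same for all feasible modes. Its reciprocal is the sharp lower bound for the peak of the density.

**Remark 2.** The test is finite, because $\nu$ is carried by the zeros of $\rho_j\det H_j$ for $j=1$ or $j=2$.

To see this, note that the index of $\nu$ is $n$ or $n-1$, since otherwise some $f\in\Pi_{n-2}^+$ would vanish on its support. Let $E$ be the set of its endpoint atoms. Choose the $\rho_j$ whose zero set is $E$ in the first case, and $E\triangle\{1\}$ in the second. The number of atoms $z$ with $\rho_j(z)\ne0$ then equals the order of $H_j$. Therefore
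$$H_j(v)=V\operatorname{diag}\big(\nu(\{z\})\rho_j(z)(z-v)\big)V^{\mathsf T}$$
with $V$ a square Vandermonde matrix, which proves the claim.

Each of the two candidate supports has at most $n$ points, so the masses are found from linear equations. A candidate that satisfies Definition 2 is $\nu$.

**Corollary 1.** *The pairs $(\tau_3,\tau_4)=(L_3/L_2,\,L_4/L_2)$ attained on $\Psi_1$ are exactly those with $|\tau_3|<1$ and*
$$\tfrac23\Big(\tau_3^2+\sqrt{\tau_3^4+3|\tau_3|^3}\Big)-|\tau_3|<\tau_4<1 .$$
*The infimum of $\tau_4$ is $-\frac38(5\sqrt5-11)\approx-0.0676$.*

*Proof.* Take $k=4$ and $l_2=1$. Then $I=\{u\in(0,1):\tau_4>(2u-1)\tau_3\}$, which is nonempty exactly when $\tau_4>-|\tau_3|$. Assume this.

If $\tau_4\ge|\tau_3|$, then $\nu=(\tau_3-\tau_4)\delta_0+(\tau_3+\tau_4)\delta_1$ and $M=6(1-\tau_4)$. Otherwise we may assume by reflection that $|\tau_4|<\tau_3$. Then $\nu=2\tau_3\delta_z$ with $2z-1=\tau_4/\tau_3$, and $M>0$ means $\tau_3<3z^2/(1+2z)$. Solving for $\tau_4$ gives the lower bound.

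On this boundary $\tau_4=3z^2(2z-1)/(1+2z)$, which is least at $z=(\sqrt5-1)/4$. $\square$

In particular, the positivity of $L_4$ mentioned in Section 6 of [S] holds for the mode $u=1/2$, but not for all unimodal distributions.

## 4 Parametric Models

Fix a growth function $b$ and constants $\gamma>0$ and $\beta\in\mathbb R$. We take as mode a tilted analytic centre of $I$ (see, for example, Boyd and Vandenberghe (2004)):
$$u(l)=\arg\max_{u\in I}\ \big\{\beta u+\log\big[u(1-u)\det H_1(u)\det H_2(u)\big]\big\}.\tag{2}$$

**Theorem 2.** *Let $k\ge3$. The set $\mathcal R(\Psi_1)$ is open. For each $l$ in it, put $u=u(l)$. There is exactly one pair $(p,Q_l)$, with $p\in\Pi_{k-2}$ and $Q_l\in\Psi_U$, such that $Q_l$ has L-moments $l$ and*
$$Q_l''(t)=\frac{(t-u)\,e^{p(t)}\,b(t)}{t^2(1-t)^2},\qquad Q_l'(u)=\gamma e^{p(u)} .\tag{3}$$
*Moreover:*

1. *$u$ and $p$ are real-analytic functions of $l$, and $l\mapsto Q_l$ is continuous in $L^1$.*
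2. *The map $l\mapsto Q_l$ commutes with changes of location and scale.*
3. *If $Q_0\in\Psi_U$ is real-analytic, with mode $u_0$ and $Q_0'''(u_0)>0$, then $b,\gamma,\beta$ can be chosen so that the family contains $Q_0$.*

*Proof.* The function maximized in (2) has a negative second derivative and tends to $-\infty$ at both ends of $I$. So $u(l)$ is well defined and analytic on the open set where $I\neq\emptyset$.

By Lemma 1, a function satisfying (3) has L-moments $l_2,\dots,l_k$ exactly when $p=p_\kappa$ and
$$\gamma e^\kappa+C(\kappa)=6l_2 .\tag{4}$$
By Lemma 3, the left side has a positive derivative and increases from $C_*$ to $\infty$. Since $M>0$, there is exactly one root. The remaining constant of integration is fixed by $l_1$, and $Q_l\in\Psi_U$ as in Theorem 1.

The quantity $C(\kappa)$ is jointly analytic in $(\kappa,c,u)$, by Lemma 2 and the analyticity of $b$. The implicit function theorem therefore solves (4) analytically for all vectors near $l$. This proves openness and, with the observation after Lemma 1, assertion 1.

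A change of location affects only $l_1$. Multiplying $l$ by $\lambda>0$ leaves $u$ unchanged and adds $\log\lambda$ to $p$. This proves assertion 2.

For assertion 3, take $b=wQ_0''/(t-u_0)$ and $\gamma=Q_0'(u_0)$. Then $b$ is a growth function, because $Q_0$ is integrable and unbounded at both ends. For the L-moments of $Q_0$ we have $u_0\in I$, so we can choose $\beta$ to make $u_0$ the critical point in (2). Then $p=0$ gives $Q_0$. $\square$

Assertion 3 applies to the Gaussian distribution. The simplest choice, $b=1$, $\gamma=2$ and $\beta=0$, extends the logistic family.

### 4.1 Calibration Algorithm

1. Compute $l$ and the matrices $H_1,H_2$. If $I$ is empty, stop.
2. Find $\nu$ by Remark 2. If $M\le0$, stop.
3. Solve the one-dimensional concave problem (2).
4. Solve the monotone equation (4), obtaining each $p_\kappa$ from the convex minimization in Lemma 2.
5. Integrate (3) and match $l_1$.

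The algorithm stops early only when no member of $\Psi_1$ has the given L-moments. Since $\mathcal R(\Psi_1)$ is open and sample L-moments are consistent, it succeeds with probability tending to one for i.i.d. samples from any fixed member of $\Psi_1$.

## 5 Multimodality Constraints

Throughout this section $s=2m-1$.

### 5.1 Few L-moments

The family in the next proof is of the type used in Section 3 of [S]. We only need to count its modes.

**Proposition 1.** *If $k\le2m+1$, then $\mathcal R(\Psi_m)=\mathcal R(\Psi)$ and $\Psi_m$ has a continuous system. If $k\ge2m+2$, then $\mathcal R(\Psi_m)\ne\mathcal R(\Psi)$.*

*Proof.* Integration by parts shows that $(L_2,\dots,L_k)$ determines, and is determined by, the functional $f\mapsto\int f\,t(1-t)Q'$ on $\Pi_n$. For $Q\in\Psi$ this functional is positive on $\Pi_n^+$. By Lemma 2 with $T=b=1$, every such functional comes from a unique $Q'=e^p/(t(1-t))$ with $p\in\Pi_n$, and $p$ depends on it analytically.

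The sign of $Q''$ is that of $t(1-t)p'+2t-1$. This polynomial has degree at most $k-1$, and it equals $-1$ at $0$ and $1$ at $1$. If $k\le 2m+1$, its number of sign changes is odd and at most $2m$, hence at most $s$. So $Q\in\Psi_m$.

Now let $k\ge2m+2$. Take $c=\varepsilon c_0$, where $c_0=-1$ on each element of the basis $t^{s-j}(t-1)^j$ of $\Pi_s$. A monic $T$ of degree $s$ with zeros in $(0,1)$ is a convex combination of these elements. So $c(T)<0$, which excludes $\Psi_m$. But for $l_2=1$ and small $\varepsilon>0$, the functional of the first paragraph is close to that of a uniform distribution, and so is positive on $\Pi_n^+$. Thus $l\in\mathcal R(\Psi)$. $\square$

### 5.2 A winding number

Call a nonzero polynomial *real-rooted* if it has no nonreal zeros. For such a polynomial $T(y)$, with zeros $y_j$, let $\Theta(T)=\sum_j\arg(i-y_j)$, each argument being taken in $(0,\pi)$. Add $\pi$ if the leading coefficient is negative. Thus $T(i)=|T(i)|e^{i\Theta(T)}$.

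If $\|T\|$ denotes the sum of the absolute values of the coefficients, factorization gives
$$\|T\|\le2^{s/2}|T(i)|\qquad\text{for real-rooted }T\in\Pi_s.\tag{5}$$

**Lemma 5.** *Let $N\ge s\ge3$. There are linear functionals $e_\theta$ on $\Pi_N$, continuous and $2\pi$-periodic in $\theta$, and monic polynomials $T_1,T_2,T_3$ of degree $s$ with simple real zeros, with the following properties.*

*(a) $e_\theta(f)=\operatorname{Re}\big(e^{i\theta}f(i)\big)$ for $f\in\Pi_s$.*

*(b) For every sufficiently large $R$, each $e_\theta$ is represented on $[-R,R]$ by a function $\sigma_\theta$ equal to some $T_j$ times a positive continuous function. For fixed $R$, the $\sigma_\theta$ are uniformly bounded.*

*Proof.* On monic polynomials of degree $s$ with simple real zeros, $\Theta$ takes every value in $(0,s\pi)$. Choose $T_1,T_2,T_3$ with $\Theta=\pi/3,\ \pi,\ 5\pi/3$. The compact arcs
$$Z_j=\{\theta:\cos(\theta+\Theta(T_j))\ge\tfrac12\}$$
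cover the circle.

Take $d$ with $s+2d\ge N$. Extend (a) to $\Pi_{s+2d}$ by setting $e_\theta(y^{s+2a-1})=0$ and $e_\theta(y^{s+2a})=g_a$ for $1\le a\le d$, with constants $g_a$ to be chosen.

Consider the matrix $[e_\theta(T_jy^{a+a'})]_{0\le a,a'\le d}$ for $\theta\in Z_j$. Its first entry is at least $1/2$. Its leading minor of order $a+1$ equals $g_a$ times the preceding minor, plus a continuous function of $\theta,g_1,\dots,g_{a-1}$. Choosing $g_1,\dots,g_d$ successively large makes all these matrices positive definite. So $e_\theta(T_jf)>0$ whenever $\theta\in Z_j$ and $f\in\Pi_{2d}$ is nonzero and nonnegative on $\mathbb R$.

For large $R$ it is enough that $f\ge0$ on $[-R,R]$. Otherwise, normalized counterexamples with $R\to\infty$ would have a limit point that is a counterexample on $\mathbb R$.

Restrict $e_\theta$ to $\Pi_N$ and apply Lemma 2 with $b=1$. The solution is continuous in $\theta$ on each $Z_j$, which gives the uniform bound. $\square$

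This construction switches among three patterns of signs as $\theta$ goes round the circle. The next lemma will show that the switches cannot be avoided.

**Lemma 6.** *Let $s\ge3$. There is no $2\pi$-periodic family of convex cones $K_\theta\subset\Pi_s$ with all of the following properties.*

*(i) Each $K_\theta$ contains a monic polynomial of degree $s$.*

*(ii) The set $\{(\theta,T):T\in K_\theta\}$ is closed.*

*(iii) If $FT\in K_\theta$, where the polynomial $F$ is positive on $\mathbb R$, then $\tilde FT\in K_\theta$ for every polynomial $\tilde F\ge0$ with $\tilde FT\in\Pi_s$.*

*(iv) $\cos(\theta+\Theta(T))\ge-\frac12$ for every real-rooted $T\in K_\theta$.*

*Proof.* Suppose that such a family exists. We first show that every nonzero member of $K_\theta$ is real-rooted and has degree at least $s-1$. Any other nonzero polynomial in $\Pi_s$ has the form $FT$, with $F>0$ and $T$ real-rooted of degree at most $s-2$. If it belonged to $K_\theta$, then by (iii) so would $(y-v)^2T$ for every real $v$. Since $2\arg(i-v)$ runs over $(0,2\pi)$, this contradicts (iv).

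Let $X$ be the set of real-rooted polynomials of degree $s-1$ or $s$ whose coefficient of $y^s$ is nonnegative. The function $\Theta$ is continuous on $X$. Indeed, when the degree drops, one zero tends to $-\infty$ or $+\infty$, according as the limit has a positive or a negative leading coefficient. Its contribution to $\Theta$ tends to $0$ or $\pi$ respectively.

The set $K_\theta\cap X$ is star-shaped about the polynomial in (i), and so it is connected. By (iv), there is therefore an integer $W(\theta)$ such that
$$|\theta+\Theta(T)-2\pi W(\theta)|\le\frac{2\pi}3\qquad\text{for all }T\in K_\theta\cap X .$$

Let $\theta_j\to\theta$, and take $T^{(j)}\in K_{\theta_j}\cap X$ of norm 1. By (ii) and the first paragraph, a subsequence converges to a member of $K_\theta\cap X$. Along that subsequence, $W(\theta_j)=W(\theta)$ eventually. Hence $W$ is locally constant, and so constant on $\mathbb R$. But periodicity gives $W(\theta+2\pi)=W(\theta)+1$, a contradiction. $\square$

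### 5.3 The classification

To show that smoothness plays no part in the obstruction, we enlarge the class. Let $\overline\Psi_m$ be the set of integrable quantile functions such that $TQ''\ge0$ as a generalized function on $(0,1)$, for some monic real-rooted $T$ of degree $s$. It contains every limit in distribution of members of $\Psi_m$ that has a finite mean.

**Theorem 3.** *Let $m\ge1$ and $k\ge3$. The class $\Psi_m$ has a continuous system if and only if $m=1$ or $k\le2m+1$.*

*Moreover, if $m\ge2$ and $k\ge2m+2$, there are a closed curve $l(\theta)$ in $\mathcal R(\Psi_m)$ and a $\delta>0$ with the following property. No $2\pi$-periodic family $Q_\theta\in\overline\Psi_m$, continuous for convergence in distribution, satisfies*
$$|L_r(Q_\theta)-l_r(\theta)|\le\delta\qquad\text{for all }\theta\text{ and }3\le r\le2m+2 .$$

*Proof.* Existence follows from Theorem 2 and Proposition 1. It remains to prove the second statement.

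Apply Lemma 5 with $N=k-3\ge s$, and fix a large $R$. Identify $[0,1]$ with $[-R,R]$ through $y=R(2t-1)$. For each $\theta$, define $Q$ by
$$wQ''=2R\,\sigma_\theta,\qquad L_1(Q)=0,\qquad L_2(Q)=l_2,$$
where $l_2$ is a large constant. By Lemma 1, the L-moments $l(\theta)$ of $Q$ correspond to the functional $c=e_\theta$. So they trace a closed curve.

By (1), $Q'(\frac12)-6l_2$ is bounded independently of $\theta$ and $l_2$. So is $Q''$ on a fixed compact subinterval containing $\frac12$ and the zeros of $T_1,T_2,T_3$. Outside that subinterval, $Q'$ increases towards the endpoints. Hence $Q'>0$ for all $\theta$ once $l_2$ is large. Since $\sigma_\theta(-R)<0<\sigma_\theta(R)$, the function $Q$ is unbounded at both ends. Thus $l(\theta)\in\mathcal R(\Psi_m)$.

Suppose that a family $Q_\theta$ as in the statement exists, and put
$$K_\theta=\{T\in\Pi_s:\ TQ_\theta''\ge0\}.$$
Property (i) of Lemma 6 holds by the definition of $\overline\Psi_m$. Property (ii) holds because convergence in distribution implies local $L^1$ convergence of quantile functions. Property (iii) follows on multiplying by the smooth nonnegative function $\tilde F/F$.

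To prove (iv), let $T\in K_\theta$. Take smooth cutoffs $0\le\chi_\varepsilon\le1$ with compact support in $(0,1)$, equal to $1$ on $[\varepsilon,1-\varepsilon]$, and with $\chi_\varepsilon^{(j)}=O(\varepsilon^{-j})$. Then $\int Q_\theta(\chi_\varepsilon wT)''dt\ge0$. The functions $(\chi_\varepsilon wT)''$ are uniformly bounded, because $w$ has double zeros at the endpoints. Dominated convergence gives
$$\int_0^1Q_\theta\,(wT)''\,dt\ge0 .$$
The left side involves only $L_3,\dots,L_{2m+2}$, and it differs from $e_\theta(T)$ by $O(\delta)\|T\|$. If $\delta$ is small and $T$ is real-rooted, (5) yields $e_\theta(T)\ge-\frac12|T(i)|$. This is (iv), and Lemma 6 gives a contradiction. $\square$

**Remark 3.** Already for two modes and six L-moments, every exact fitting rule that covers the range must be discontinuous somewhere. The theorem does not rule out continuous families that cover only part of the range.

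## 6 Algebraic Moments

Let $\Phi_m$ be the set of $C^1$ probability densities $f$ on $\mathbb R$, with a finite $k$th absolute moment, such that $Tf'\le0$ for some monic real-rooted $T$ of degree $s=2m-1$. Define continuous systems as in Definition 1, using the moments $\mu_j=\int y^jf$ for $1\le j\le k$. Put $\mu_0=1$.

**Theorem 4.** *Let $m\ge1$ and $k\ge3$. The class $\Phi_m$ has a continuous system for the first $k$ algebraic moments if and only if $m=1$ or $k\le2m+1$.*

*Proof.* **The case $m=1$.** The moments determine the functional $e(h)=\int h'f=-\int hf'$ on $\Pi_{k+1}$. The boundary terms vanish because the tails of $f$ are monotone. As in Johnson and Rogers (1951), the matrix
$$H(u)=[e((y-u)y^{a+a'})]_{0\le a,a'\le k/2}$$
is positive definite when $u$ is a mode of $f$.

The set of $u$ at which $H(u)$ is positive definite is an open interval. It is bounded, because the leading minor of order two is $3(\mu_2-\mu_1^2)-(u-\mu_1)^2$. On this interval $\log\det H(u)$ has a negative second derivative, so its maximizer $u$ depends analytically on the moments.

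Lemma 2 on $\mathbb R$ now gives a function $\sigma$, with the sign of $y-u$, that represents $e$. Since $e(1)=0$, the function $-\int_{-\infty}^y\sigma$ is positive and unimodal, and it decays rapidly at both ends. It has moments $\mu_0,\dots,\mu_k$ and depends continuously on them.

**The case $k\le2m+1$.** We may assume that $k=2m+1$. Indeed, a shorter vector can be extended continuously by taking each new odd moment to be $0$ and each new Hankel determinant to be $1$. We construct the system on the whole open set where $[\mu_{a+a'}]_{0\le a,a'\le m}$ is positive definite. The last two moments will be carried by a small and widely spread mass, a phenomenon familiar from entropy methods (Junk (1998)).

Fix a smooth, compactly supported $\psi\ge0$ that is constant on $[-1,1]$ and satisfies $y\psi'\le0$. Choose it so that its moments $\psi_j$ satisfy $\psi_{2m+1}\ne0$. With $\varphi_\eta$ the centred normal density of variance $\eta^2$, put
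$$f(y)=\sum_{j=1}^m\lambda_j\varphi_\eta(y-z_j)+\frac{\eta^{2m+1}}2\big[(a+\eta d)\psi(\eta y)+(a-\eta d)\psi(-\eta y)\big].$$
The moments of $f$ of orders $0,\dots,2m+1$ are polynomials in $(\lambda,z,a,d,\eta)$. At $\eta=0$ they are those of $\sum\lambda_j\delta_{z_j}$, with $\psi_{2m}a$ and $\psi_{2m+1}d$ added to the last two.

At $\eta=0$, therefore, Gaussian quadrature solves the moment equations uniquely and continuously, with $z_1<\dots<z_m$ and $\lambda_j>0$. Also $a>0$, because $\psi_{2m}a$ is the value of the moment functional at $\prod(y-z_j)^2$. The Jacobian in $(\lambda,z,a,d)$ is nonsingular, being block triangular with a confluent Vandermonde block.

By the implicit function theorem the solution continues to small $\eta$, locally uniformly in the moments. By local uniqueness these continuations agree on overlaps. A partition of unity then gives a continuous choice of $\eta>0$ for which the solution exists and satisfies $\lambda_j>0$, $a>\eta|d|$ and $\eta|z_j|<1$.

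Up to a positive factor, the derivative of the normal mixture is a sum of $m$ exponentials with linear coefficients. By Rolle's theorem it has at most $2m-1$ zeros, and they all lie in $[z_1,z_m]$. The second term of $f$ is constant on $[-1/\eta,1/\eta]$. Outside that interval it is monotone in the same direction as the mixture. Hence $f\in\Phi_m$.

**The case $m\ge2$, $k\ge2m+2$.** Apply Lemma 5 with $N=k+1\ge s+4$, and put $w_R=(1-y^2/R^2)^2$. By (5), we can take $R$ so large that
$$|e_\theta(w_RT)-e_\theta(T)|\le\tfrac14|T(i)|\qquad\text{for all }\theta\text{ and all real-rooted }T\in\Pi_s .$$

Let $g_\theta=a_\theta-\varepsilon\int_{-R}^y\sigma_\theta$ on $[-R,R]$ and $g_\theta=0$ elsewhere, where $a_\theta$ makes the total mass $1$. For small $\varepsilon>0$ these are probability densities, and their derivatives, taken as measures, change sign $s$ times. For $h\in\Pi_{k+1}$,
$$\int h'g_\theta=h(R)\big(a_\theta-\varepsilon e_\theta(1)\big)-h(-R)\,a_\theta+\varepsilon e_\theta(h).\tag{6}$$
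Taking $h=y$ shows that $a_\theta$ is continuous and periodic in $\theta$. Then (6) shows the same for the first $k$ moments.

Convolution with a normal density does not increase the number of sign changes (Karlin (1968)). So $g_\theta*\varphi_\eta\in\Phi_m$, and the moments of these densities trace a closed curve in the range. By (5) and (6), for small $\eta$,
$$\Big|\int(w_RT)'\,(g_\theta*\varphi_\eta)-\varepsilon e_\theta(T)\Big|\le\frac\varepsilon2|T(i)|\tag{7}$$
for all $\theta$ and all real-rooted $T\in\Pi_s$.

Suppose that a continuous system assigns densities $f_\theta$ to this curve. The cones $K_\theta=\{T\in\Pi_s:Tf_\theta'\le0\}$ satisfy (i)–(iii) of Lemma 6, as before. For $T\in K_\theta$ we have
$$\int(w_RT)'f_\theta=-\int w_RTf'_\theta\ge0 .$$
Since $(w_RT)'$ has degree at most $2m+2\le k$, the left side equals the integral in (7). This gives (iv), contrary to Lemma 6. $\square$

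## References

[S] The source paper, on the interpolation of L-moments by maximum entropy spectral measures. The copy used carries no title or author names.

Borwein, J. M. and Lewis, A. S. (1991). Duality relationships for entropy-like minimization problems. *SIAM J. Control Optim.* 29, 325–338.

Boyd, S. and Vandenberghe, L. (2004). *Convex Optimization*. Cambridge University Press.

Hosking, J. R. M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. *J. Roy. Statist. Soc. B* 52, 105–124.

Hosking, J. R. M. (2007). Distributions with maximum entropy subject to constraints on their L-moments or expected order statistics. *J. Statist. Plann. Inference* 137, 2870–2891.

Johnson, N. L. and Rogers, C. A. (1951). The moment problem for unimodal distributions. *Ann. Math. Statist.* 22, 433–439.

Junk, M. (1998). Domain of definition of Levermore's five-moment system. *J. Statist. Phys.* 93, 1143–1167.

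Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Karvanen, J. and Nuutinen, A. (2008). Characterizing the generalized lambda distribution by L-moments. *Comput. Statist. Data Anal.* 52; arXiv:math/0701405.

Klaassen, C. A. J. and van Es, B. (2023). Inference via the skewness-kurtosis set. arXiv:2312.06212.

Mallows, C. L. (1973). Bounds on distribution functions in terms of expectations of order-statistics. *Ann. Probab.* 1, 297–303.

Pearson, K. (1895). Contributions to the mathematical theory of evolution, II. *Philos. Trans. Roy. Soc. London A* 186, 343–414.

Sharma, D. and Rawat, N. (2026). A quantile-based framework for bimodal distribution construction. arXiv:2611.33329.

Zobel, M. and Munk, A. (2026). Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633.
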